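# Optimal Private Learning under Individual Fairness and Other Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual fairness requires similar people to receive similar distributions over outcomes. It places a constraint on every pair of records, so it has neither the per-example structure used by DP-SGD nor the group structure used by private rate-constrained optimization. We determine its cost under differential privacy (DP). For convex problems with $n$ records and $d$ parameters, the answer depends on the number of outcomes. With two outcomes, the unconstrained rate $\sqrt d/(n\varepsilon)$ is attainable. With three or more it is not, and the optimal rate, up to logarithms, is

$$\frac{\sqrt d}{n\varepsilon}+\min\Big\{\frac d{n\varepsilon},\ \frac1{(n\varepsilon)^{1/3}}\Big\}.$$

We also show that three-outcome individual fairness is a hardest member of a much larger class. The same upper bound holds for every convex function of the predictions on which each record has bounded influence, however unstable its gradient may be. Our algorithm privatizes a smoothed gradient and then denoises it by a projection built from the private per-example gradients. For smooth non-convex models it finds stationary points, again at a dimension-free additive cost.

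## 1 Introduction

Many requirements on a classifier concern several people at once. A lender may have to approve two groups at similar rates. It may also have to make similar offers to any two similar applicants, a requirement known as *individual fairness* (Dwork et al., 2012). The records used to train such models are usually sensitive.

DP-SGD (Bassily et al., 2014; Abadi et al., 2016) protects the records when the objective is an average of per-example losses. Yaghini et al. (2025) extend it to rate constraints. Their algorithm, RaCO-DP, pays for the constraints with one private histogram per step. They suggest that privacy and fairness may conflict less than was believed, and they leave individual fairness open.

A histogram does not help with that problem. There are $\binom n2$ constraints, each of which identifies two people. Moreover, replacing one record can change which constraints are binding throughout the dataset. The objective then moves by $O(1/n)$, while its gradient can move by a constant.

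We find the optimal excess error for convex problems, up to logarithms (Corollary 6.2).

| Objective | Optimal excess error |
|---|---|
| Average loss (Bassily et al., 2014) | $\sqrt d/(n\varepsilon)$ |
| Individual fairness, two outcomes | $\sqrt d/(n\varepsilon)$ |
| Individual fairness, three or more outcomes | $\sqrt d/(n\varepsilon)+\min\{d/(n\varepsilon),(n\varepsilon)^{-1/3}\}$ |
| All coupled objectives (Definition 3.1) | $\sqrt d/(n\varepsilon)+\min\{d/(n\varepsilon),(n\varepsilon)^{-1/3}\}$ |

Fairness can therefore raise the cost of privacy polynomially. At $d=(n\varepsilon)^{2/3}$, a third outcome raises it from $(n\varepsilon)^{-2/3}$ to $(n\varepsilon)^{-1/3}$. The increase is additive, however, and it is of lower order once $d\gg(n\varepsilon)^{4/3}$. To our knowledge, the only earlier bound covering the last three rows in general is the rate $d/(n\varepsilon)$ of the exponential mechanism, which is vacuous for $d\ge n\varepsilon$.

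The general upper bound comes from a new algorithm, SPro-DP (smooth and project). Its key step projects a very noisy gradient onto the bounded combinations of the per-example gradients. This removes most of the noise. Although the set depends on the data, the projection has sensitivity only $2/n$.

## 2 Background

### 2.1 Differential Privacy

A dataset is a tuple $D=(x_1,\dots,x_N)$, and neighbors $D,D'$ differ in one entry. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $P[\mathcal A(D)\in E]\le e^\varepsilon P[\mathcal A(D')\in E]+\delta$ for all neighbors and all events $E$. We take $\varepsilon\le1$ and $\delta\le1/2$, and set

$$\rho=\frac{\varepsilon^2}{9\log(2/\delta)}.$$

Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $\Delta$ is said to have *cost* $\Delta^2/(2\sigma^2)$. An adaptive composition of such mechanisms, with fixed costs that sum to at most $\rho$, is $(\varepsilon,\delta/2)$-DP (Bun & Steinke, 2016).

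### 2.2 Convex and Non-Convex Optimization

Let $\Theta\subseteq\mathbb R^d$ be closed and convex. We call $f:\Theta\to[-1,1]$ *regular* if at each $\theta$ we are given a vector $\nabla f(\theta)$ of norm at most 1 such that

$$f(\theta')\ge f(\theta)+\langle\nabla f(\theta),\theta'-\theta\rangle-\tfrac\beta2\|\theta'-\theta\|^2\qquad\text{for all }\theta'\in\Theta.$$

Other problem constants reduce to these by rescaling. We consider two settings for an objective $\Phi$.

- **Convex setting.** Here $\beta=0$ and $\Theta$ lies in the unit ball. The error is $\Phi(\theta)-\min_\Theta\Phi$.
- **Non-convex setting.** Here $\beta=1$. The error is $\mathrm{St}(\theta)=2\|\theta-\hat\theta\|$, where $\hat\theta$ minimizes $\Phi(y)+\|y-\theta\|^2$ over $y\in\Theta$.

The quantity $\mathrm{St}$ is the gradient norm of the Moreau envelope (Davis & Drusvyatskiy, 2019), which is also used to analyze RaCO-DP.

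### 2.3 Individual Fairness

A model gives each record a distribution $p(\theta;x)$ over $C$ outcomes. We assume that the loss $\ell(\cdot;x)$ and the functions $\pm p_k(\cdot;x)$ are regular. Thus $p$ is affine in the convex setting, and it may be any Lipschitz, smooth network in the non-convex setting.

Write $p_i=p(\theta;x_i)$. Given a pseudometric $\varrho$, individual fairness requires $\mathrm{TV}(p_i,p_j)\le\varrho(x_i,x_j)$ for all $i,j$. A single unforeseen record can violate this with everyone else, so we allow each individual a slack and measure the average slack:

$$U_D(\theta)=\min\Big\{\frac1N\sum_i\xi_i:\ \xi\ge0,\ \ \mathrm{TV}(p_i,p_j)\le\varrho(x_i,x_j)+\xi_i+\xi_j\ \text{ for all }i\ne j\Big\}.$$

If $U_D\le\alpha$, then for any $a>0$ we can set aside a $2\alpha/a$ fraction of the individuals so that *every* remaining pair is fair to within $a$. Counting violated pairs would not give this guarantee, since each person may have only a few similar peers.

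Let $\ell_D$ be the average loss. Like Yaghini et al. (2025), we bound the Lagrange multiplier, here by $\lambda>0$. After normalization, the objective is

$$\Phi^{\rm IF}_D(\theta)=\frac{\ell_D(\theta)+\lambda U_D(\theta)}{1+\lambda C/2}.$$

Corollary 5.3 treats constraints without a multiplier.

## 3 Private Learning with Coupled Constraints

**Coupled objectives.** Let $h(\theta;x)$ be a vector of $K$ regular per-example outputs, taking values in a compact convex set $V\subseteq[-1,1]^K$. Fix an integer $n\le N$ and define

$$\mathcal B=\Big\{w\in\mathbb R_+^{N\times K}:\sum_kw_{ik}\le\tfrac1n\ \text{ for all }i\Big\},\qquad\mathcal W=\{w\in\mathcal B:\|w\|_1\le1\}.$$

Let $\mathrm{top}(v)=\max_{w\in\mathcal W}\langle w,v\rangle$. This is the average of the $n$ largest of the numbers $(\max_kv_{ik})_+$.

**Definition 3.1.** The objective $\Phi_D(\theta)=\Psi_D\big(h(\theta;x_1),\dots,h(\theta;x_N)\big)$ is *coupled with influence $1/n$* if each $\Psi_D:V^N\to\mathbb R$ is convex and, for all $v,v'$ and all neighbors $D,D'$,

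$$\text{(A1)}\quad\Psi_D(v)-\Psi_D(v')\le\mathrm{top}(v-v'),\qquad\qquad\text{(A2)}\quad|\Psi_D(v)-\Psi_{D'}(v)|\le\tfrac1n.$$

Such an objective varies by at most 2 over $\Theta$, and its value has sensitivity at most $3/n$. We do not assume that its gradient has small sensitivity.

We extend $\Psi_D$ to all of $\mathbb R^{N\times K}$ by $v\mapsto\min_{y\in V^N}\{\Psi_D(y)+\mathrm{top}(v-y)\}$. By (A1), this agrees with $\Psi_D$ on $V^N$. It is convex, it inherits (A2), and it satisfies (A1) because $\mathrm{top}$ is subadditive. Since $\mathrm{top}$ is the support function of $\mathcal W$, all its subgradients lie in $\mathcal W$.

**Application to fair learning.** The objective $\Phi^{\rm IF}$ is coupled with $n=N$. The Lagrangian objective of any family of rate constraints is also coupled, after normalization. There $n$ is a lower bound on the sizes of the constrained groups, which may overlap and may be infinitely many. Appendix A verifies both claims.

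**Objective.** We seek to minimize an arbitrary coupled objective under DP.

## 4 SPro-DP: Private Optimization of Coupled Objectives

At a point $\theta$, write $v_i=h(\theta;x_i)$ and $a_{ik}=\nabla h_k(\theta;x_i)$. Define $A$ by $(Au)_{ik}=\langle a_{ik},u\rangle$. The algorithm has three parameters: an accuracy $\gamma\in(0,1]$, a number of steps $T$, and a number of levels $L\ge1$. Set

$$\kappa=\sqrt{2\log(eNK/n)},\qquad W=\sqrt2\,\kappa,\qquad s=\frac\gamma W,\qquad\Delta=\frac{5W}{n\gamma},$$

$$\sigma^2=\frac{20\,T2^L\Delta^2}{\rho},\qquad\tau^2=\frac{20\,TL}{n^2\rho}.$$

### 4.1 Smoothing the Linearized Predictions

For $u\sim\mathcal N(0,I_d)$, choose $w(u)\in\partial\Psi_D(v+sAu)$, and let $g_D(\theta)=\mathbb E[A^\top w(u)]$. Each perturbed output moves by about $s$, whatever the dimension.

**Lemma 4.1.** *The vector $g_D(\theta)$ has sensitivity at most $\Delta$. For all $\theta'\in\Theta$,*

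$$\Phi_D(\theta')\ge\Phi_D(\theta)+\langle g_D(\theta),\theta'-\theta\rangle-\tfrac\beta2\|\theta'-\theta\|^2-\gamma.\tag{1}$$

Adding noise calibrated to $\Delta$ would multiply the usual $\sqrt d$ term by $1/\gamma$. The next step avoids this factor.

### 4.2 Projecting onto the Per-Example Gradients

For $y\in\mathbb R^d$ and $\varsigma>0$, define

$$\Pi_{D,\varsigma}(y)=A^\top\hat w,\qquad\hat w\in\arg\min_{w\in\mathcal B}\ \tfrac12\|y-A^\top w\|^2+\varsigma\kappa\|w\|_1.$$

**Lemma 4.2.** *(i) For every fixed $y$, the map $D\mapsto\Pi_{D,\varsigma}(y)$ has sensitivity at most $2/n$.*

*(ii) If $g\in A^\top\mathcal W$ and $u\sim\mathcal N(0,I_d)$, then $\mathbb E\|\Pi_{D,\varsigma}(g+\varsigma u)-g\|^2\le\varsigma W$.*

The squared error thus goes from $\varsigma^2d$ to at most $\varsigma W$, and the result is no more sensitive than an average gradient.

Let $\sigma_l=2^{-l}\sigma$ and $\tau_l=2^{-l/2}\tau$. A *probe* of a vector $\bar g$ at level $l$ draws fresh standard Gaussians $u,u'$, computes

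$$y=\bar g+\sigma_lu,\qquad Y=\Pi_{D,\sigma_l}(y)+\tau_lu',$$

and returns $Y$. We charge it the cost $\rho_l=2\Delta^2/\sigma_l^2+2/(n\tau_l)^2$.

### 4.3 Reducing the Bias

Probes are biased. Deeper probes have less bias but cost more, so we use them rarely, in a telescoping estimator. Let $\mathcal P$ put mass $2^{-l}$ on each $l\in\{1,\dots,L\}$ and mass $2^{-L}$ on $0$.

> **Algorithm 1: SPro-DP**
>
> **Require:** dataset $D$, initial point $\theta_1\in\Theta$, step size $\eta$, parameters $\gamma,T,L$.
>
> 1. Draw $l_1,\dots,l_T$ independently from $\mathcal P$. Redraw the whole sequence until the probes that it prescribes below have total cost at most $\rho$.
> 2. For $t=1,\dots,T$:
>    - At $\theta_t$, let $\bar g$ be the average of $R=\lceil n^2\log(8T/\delta)\rceil$ independent copies of $A^\top w(u)$.
>    - Let $G_t$ be a probe of $\bar g$ at level 0.
>    - If $l_t\ge1$, take probes $Y',Y''$ at levels $l_t$ and $l_t-1$, and add $2^{l_t}(Y'-Y'')$ to $G_t$.
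>    - Set $\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t-\eta G_t)$.
> 3. Return $\theta_{\rm out}=\theta_t$ for a uniformly random $t\in[T]$.

**Theorem 4.3.** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

The proof is in Appendix B. Each step takes $R$ subgradients of the extended $\Psi_D$ and solves at most three convex quadratic programs. For $\Phi^{\rm IF}$, each subgradient comes from a linear program of polynomial size.

### 4.4 Two Outcomes

With two outcomes, neither smoothing nor projection is needed.

**Lemma 4.4.** *Let $C=2$ and $n=N$. At each $\theta$, one can compute in polynomial time a vector of norm at most 1 and sensitivity at most $6/n$ that satisfies (1) for $\Phi^{\rm IF}_D$ with $\gamma=0$.*

The binding constraints form a matching. Changing one record can reroute this matching along long paths, but the contributions of their interior vertices cancel. Appendix C proves Lemmas 4.1, 4.2 and 4.4.

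## 5 Convergence and Utility Analysis

Let $m=n\sqrt\rho$, which is of order $n\varepsilon/\sqrt{\log(1/\delta)}$. Assume $m\ge2$ and set $L=\lceil2\log_2m\rceil$.

**Theorem 5.1 (Coupled objectives).** *Let $\Phi_D$ be coupled with influence $1/n$. With the parameters given in Appendix D.2, for which $T$ is polynomial in $n$, Algorithm 1 satisfies the following on every dataset.*

*(a) In the convex setting,*

$$\mathbb E\,\Phi_D(\theta_{\rm out})-\min\Phi_D=O\bigg(\frac{L\sqrt d}m+\Big(\frac{LW^2}m\Big)^{1/3}\bigg).$$

*(b) In the non-convex setting,*

$$\sqrt{\mathbb E\,\mathrm{St}(\theta_{\rm out})^2}=O\bigg(\Big(\frac{L\sqrt d}m\Big)^{1/2}+\Big(\frac{\sqrt L\,W^2}m\Big)^{1/5}\bigg).$$

For rate constraints, RaCO-DP guarantees stationarity $\tilde O\big((\sqrt d/(n\varepsilon))^{1/3}+(n\varepsilon)^{-1/4}\big)$. Its $n$ is the smallest cell of a partition that refines all the groups. Part (b) depends on the smallest group instead. Even when the two sizes agree, (b) has the better polynomial order once $d>(n\varepsilon)^{4/5}$.

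**Theorem 5.2 (Two outcomes).** *Let $C=2$ and $n=N$. Noisy projected descent with the vector of Lemma 4.4 is $(\varepsilon,\delta)$-DP. With suitable step sizes, it achieves the following for $\Phi^{\rm IF}$.*

*(a) The expected excess error is $O(\sqrt d/m)$ in the convex setting, and $\mathbb E\,\mathrm{St}^2=O(\sqrt d/m)$ in the non-convex setting.*

*(b) Suppose the records are i.i.d., and let $\bar\Phi(\theta)=\mathbb E_{D'}\Phi^{\rm IF}_{D'}(\theta)$ be the objective on a fresh cohort of $n$ people. In the convex setting,*

$$\mathbb E\,\bar\Phi(\theta_{\rm out})-\min\bar\Phi=O\big(1/\sqrt n+\sqrt d/m\big).$$

The multiplier in Theorem 5.1(a) can be dispensed with, without a Slater condition.

**Corollary 5.3.** *In the convex setting, let $\Gamma_D$ be coupled with influence $1/n$. There is an $(\varepsilon,\delta)$-DP algorithm such that, whenever $\mathrm{OPT}=\min\{\ell_D(\theta):\Gamma_D(\theta)\le0\}$ is finite,*

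$$\mathbb E\max\big\{\ell_D(\theta_{\rm out})-\mathrm{OPT},\ \Gamma_D(\theta_{\rm out}),\ 0\big\}=\tilde O\Big(\frac{\sqrt d}{n\varepsilon}+\frac1{(n\varepsilon)^{1/3}}\Big).$$

The proofs are in Appendix D.

## 6 Lower Bounds

In this section $n=N$, and constants may depend on $\lambda$ and $C$.

**Theorem 6.1 (Three outcomes).** *Let $C\ge3$, $n\varepsilon\ge144$ and $\delta\le\varepsilon/30$. In each setting there are a metric and an affine model for which every $(\varepsilon,\delta)$-DP algorithm satisfies, on some dataset,*

$$\mathbb E\,\Phi^{\rm IF}_D(\theta_{\rm out})-\min\Phi^{\rm IF}_D=\Omega\Big(\min\Big\{\frac d{n\varepsilon},\frac1{(n\varepsilon)^{1/3}}\Big\}\Big)\quad\text{(convex)},$$

$$\mathbb E\,\mathrm{St}(\theta_{\rm out})^2=\Omega\Big(\min\Big\{\frac d{n\varepsilon},\frac1{(n\varepsilon)^{1/2}}\Big\}\Big)\quad\text{(non-convex)}.$$

The proof, in Appendix E, arranges individuals in chains whose predictions rotate through three outcomes. The rotation defeats the cancellation behind Lemma 4.4, so the person at the end of a chain decides the best parameter for the whole chain. All the hard datasets have the same minimum of $U_D$. The convex bound therefore also applies to meeting a public, feasible bound on $U_D$.

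**Corollary 6.2.** *Let $n\varepsilon\ge144$, $d\le(n\varepsilon)^2$ and $\delta=o(1/n)$. The rates in the table of Section 1 are minimax optimal, up to factors polylogarithmic in $n$, $K$ and $1/\delta$.*

**Limitations.** The non-convex rate is not settled: the additive term lies between $(n\varepsilon)^{-1/4}$ and $(n\varepsilon)^{-1/5}$. Theorem 5.1 concerns the empirical objective and uses full batches, and we have not tested the algorithm experimentally.

The separation concerns the exact trade-off between loss and unfairness. Let $U^E$ be the two-outcome unfairness of an event $E\subseteq[C]$. Then $U\le\sum_EU^E\le2^CU$. For fixed $C$, applying Lemma 4.4 to each term recovers the unconstrained rate if one accepts a constant factor in the unfairness.

## 7 Related Work

Work on private fair learning has concentrated on group fairness (Cummings et al., 2019; Jagielski et al., 2019; Lowy et al., 2023), and the closest paper to ours is Yaghini et al. (2025). Without privacy, Rothblum & Yona (2018) prove generalization for the fraction of unfair pairs. The link between distance to the Lipschitz property and weighted matchings is known from property testing (Berman et al., 2014). Yoshida & Zhou (2021) study the sensitivity of matchings.

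A second line of work shows that particular non-decomposable objectives have stable gradients. Examples are contrastive losses (Kong et al., 2025) and sliced Wasserstein losses (Rodríguez-Vítores et al., 2025). Lemma 4.4 is a result of this kind. The regularized exponential mechanism (Gopi et al., 2023) needs similar stability. Theorem 6.1 shows that no such argument gives the unconstrained rate for three outcomes. Private minimax methods (Bassily et al., 2023; Zhou & Bassily, 2024) require a Lagrangian built from per-record losses.

Several of our tools are borrowed. Gaussian smoothing is classical (Nesterov & Spokoiny, 2017), and Kornowski et al. (2024) control the sensitivity of a sampled smoothed gradient by concentration. Denoising by projection is due to Nikolov et al. (2013). Ghazi et al. (2024) combine it with the telescoping estimator of Blanchet & Glynn (2015) to handle sparse gradients. Those projections are onto public sets. Ours uses a set generated by the private data, which Lemma 4.2(i) makes possible.

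## 8 Conclusion

Individual fairness adds nothing to the order of the privacy cost for binary decisions. With three or more outcomes it adds an unavoidable term, which is at most $(n\varepsilon)^{-1/3}$ up to logarithms, and no coupled objective costs more. The optimal non-convex rate and a practical mini-batch version of SPro-DP remain open.

## A Application to Fairness Constraints

Take $h=(\ell,p,-p)$. Definition 3.1 is preserved by convex combinations, by finite-valued suprema, and by adding public constants. Objectives with different outputs can be combined by concatenating the outputs. The zero function and $\ell_D$ both satisfy the definition.

**Individual fairness.** As a function of the predictions, $U_D$ is a partial minimum of a jointly convex program, so it is convex.

If $\xi$ is feasible for $p'$, then $\xi_i+\mathrm{TV}(p_i,p_i')$ is feasible for $p$. Since $\mathrm{TV}(p_i,p_i')\le\frac C2\|p_i-p_i'\|_\infty$, the function $\frac2CU_D$ satisfies (A1) with $n=N$.

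If record $i$ is replaced, setting $\xi_i=1$ restores feasibility. This gives (A2). Finally, $\Phi^{\rm IF}$ is a convex combination of $\ell_D$ and $\frac2CU_D$.

**Rate constraints.** For a public group $S$ that contains $N_S$ of the records, let

$$P_k(S)=\frac1{\max\{N_S,n\}}\sum_{i:\,x_i\in S}p_{ik}.$$

This is the usual prediction rate when $N_S\ge n$. Both $\pm P_k(S)$ are linear in the outputs with weights in $\mathcal W$, which gives (A1). At fixed predictions, changing one record's membership moves $P_k(S)$ by at most $1/n$, which gives (A2).

Suppose each constraint combines such rates with coefficients of $\ell_1$-norm at most $c_1$, and the multipliers have $\ell_1$-norm at most $c_2$. By the closure properties, the maximized Lagrangian divided by $1+c_1c_2$ is coupled.

## B Privacy Analysis

*Proof of Theorem 4.3.* Consider a modified algorithm that replaces $\bar g$ by $g_D(\theta_t)$ whenever they differ by more than $\Delta/2$. Fix the levels and the Gaussian vectors used to form $\bar g$. Neither depends on the data.

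By Lemma 4.1, the modified $\bar g$ has sensitivity at most $2\Delta$, so releasing $y$ in a level-$l$ probe costs $2\Delta^2/\sigma_l^2$. Given the released $y$, Lemma 4.2(i) shows that releasing $Y$ costs $2/(n\tau_l)^2$. By Step 1 the costs sum to at most $\rho$. The modified algorithm is therefore $(\varepsilon,\delta/2)$-DP.

Given $\theta_t$, the vector $\bar g$ averages $R$ independent vectors in the unit ball, with mean $g_D(\theta_t)$. Hence $\mathbb E\|\bar g-g_D(\theta_t)\|\le R^{-1/2}\le1/n$. Since $\Delta/2\ge5/n$, McDiarmid's inequality bounds the probability of a replacement at step $t$ by $e^{-8R/n^2}\le\delta/(8T)$.

The two algorithms are thus within total variation distance $\delta/8$ on every dataset. The claim follows because $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. ∎

## C Technical Lemmas

**Lemma C.1.** *Let $u\sim\mathcal N(0,I_d)$, and let $w(u)\in\mathcal B$ depend arbitrarily on $u$. Then*

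$$\mathbb E\big[\langle w(u),Au\rangle-\kappa\|w(u)\|_1\big]\le W-\kappa,\qquad\mathbb E\max_k\langle a_{ik},u\rangle^2\le W^2\ \text{ for each }i.$$

*Proof.* The first integrand is at most $\frac1n\sum_{i,k}(\langle a_{ik},u\rangle-\kappa)_+$. Its mean is at most $\frac{NK}ne^{-\kappa^2/2}=1/e\le W-\kappa$. The second expectation is at most $\int_0^\infty\min\{1,Ke^{-x/2}\}\,dx=2+2\log K\le W^2$. ∎

### C.1 Proof of Lemma 4.1

The function $\phi_D(u)=\Psi_D(v+sAu)$ is convex and Lipschitz. Its gradient is $sA^\top w(u)$ almost everywhere, so Gaussian integration by parts gives $s\,g_D=\mathbb E[\phi_D(u)\,u]$.

Suppose $D'$ differs from $D$ in record $i$. The arguments of $\Psi_D$ and $\Psi_{D'}$ differ only in row $i$, so (A1) and (A2) give

$$|\phi_D(u)-\phi_{D'}(u)|\le\frac1n\Big(3+s\max_k|\langle a_{ik},u\rangle|+s\max_k|\langle a'_{ik},u\rangle|\Big).$$

By Lemma C.1, the right side has $L_2$-norm at most $(3+2\gamma)/n\le5/n$. For any unit vector $e$, Cauchy–Schwarz now gives

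$$s\langle g_D-g_{D'},e\rangle=\mathbb E\big[(\phi_D-\phi_{D'})(u)\,\langle u,e\rangle\big]\le5/n.$$

This proves the sensitivity bound.

Next, let $v'$ be the outputs at $\theta'$. The subgradient inequality, regularity and $w(u)\in\mathcal W$ give

$$\begin{aligned}\Phi_D(\theta')&\ge\Psi_D(v+sAu)+\langle w(u),v'-v-sAu\rangle\\&\ge\Psi_D(v+sAu)-s\langle w(u),Au\rangle+\langle A^\top w(u),\theta'-\theta\rangle-\tfrac\beta2\|\theta'-\theta\|^2.\end{aligned}$$

Take expectations. By Jensen's inequality, the first term has mean at least $\Phi_D(\theta)$. By Lemma C.1 and $\|w(u)\|_1\le1$, the second has mean at least $-sW=-\gamma$. ∎

### C.2 Proof of Lemma 4.2

Write $\Pi=\Pi_{D,\varsigma}(y)$ and $A_j^\top w_j=\sum_kw_{jk}a_{jk}$. The set $\mathcal B$ is a product over rows. Optimality therefore gives, for every row $j$ and every feasible $w_j$,

$$\langle y-\Pi,\ A_j^\top(w_j-\hat w_j)\rangle\le\varsigma\kappa\big(\|w_j\|_1-\|\hat w_j\|_1\big).\tag{2}$$

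(i) Let $D'$ differ in record $i$, with solution $\hat w'$ and projection $\Pi'$. For $j\ne i$, apply (2) to $D$ with $w_j=\hat w_j'$, and to $D'$ with $w_j=\hat w_j$. Adding the two inequalities gives

$$\langle\Pi'-\Pi,\ A_j^\top(\hat w_j'-\hat w_j)\rangle\le0.$$

Now expand one factor of $\|\Pi'-\Pi\|^2$ as a sum over rows. Only row $i$ can contribute positively, so

$$\|\Pi'-\Pi\|^2\le\big\langle\Pi'-\Pi,\ (A_i')^{\top}\hat w_i'-A_i^\top\hat w_i\big\rangle\le\tfrac2n\|\Pi'-\Pi\|.$$

(ii) Let $g=A^\top w$ with $w\in\mathcal W$, and let $y=g+\varsigma u$. Summing (2) over $j$ gives

$$\|g-\Pi\|^2\le\varsigma\big(\langle\hat w,Au\rangle-\kappa\|\hat w\|_1\big)+\varsigma\kappa-\varsigma\langle u,g\rangle.$$

Take expectations and apply Lemma C.1. ∎

### C.3 Proof of Lemma 4.4

Identify $p_i$ with the probability of the first outcome, and write $\varrho_{ij}=\varrho(x_i,x_j)$. Form a bipartite graph with a left and a right copy of each record. For $i\ne j$, join left $i$ to right $j$ with weight $p_i-p_j-\varrho_{ij}$.

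**The maximum weight of a matching is $nU_D$.** Viewed as arcs on $[n]$, a matching is a union of vertex-disjoint cycles and paths. Cycles have weight at most 0. By the triangle inequality, a path from $i$ to $j$ has weight at most $p_i-p_j-\varrho_{ij}$. This is at most $\xi_i+\xi_j$ for any feasible $\xi$, so the maximum is at most $nU_D$.

Conversely, duality for bipartite matching gives $\xi^{\rm L},\xi^{\rm R}\ge0$ with $\xi^{\rm L}_i+\xi^{\rm R}_j\ge p_i-p_j-\varrho_{ij}$, whose total equals the maximum. The vector $\xi^{\rm L}+\xi^{\rm R}$ is feasible for $U_D$, which proves the claim.

**The gradient.** Fix a public enumeration $\iota$ of the edges. Among the maximum-weight matchings, let $\mathcal M$ be the one that maximizes $\sum_{e\in\mathcal M}2^{-\iota(e)}$. It is the unique optimum of an additive lexicographic objective, and it can be found in polynomial time.

Let $z_i\in\{-1,0,1\}$ be the out-degree of $i$ in $\mathcal M$ minus its in-degree. The weight of $\mathcal M$ is affine in the predictions with gradient $z$, so $z$ is a subgradient of $nU_D$ with respect to them. By regularity,

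$$g^{\rm IF}_D(\theta)=\frac1{(1+\lambda)n}\sum_i\big(\nabla\ell(\theta;x_i)+\lambda\nabla(z_ip)(\theta;x_i)\big)$$

has norm at most 1 and satisfies (1) with $\gamma=0$.

**Sensitivity.** Delete one vertex $o$ of the bipartite graph, and let $\mathcal M'$ be the new optimum. Suppose a component of $\mathcal M\triangle\mathcal M'$ avoids $o$. It can then be swapped into either matching. The two swaps have opposite, nonzero lexicographic gains, which contradicts the optimality of one of the matchings.

Hence $\mathcal M\triangle\mathcal M'$ is empty or is a single path that starts at $o$. At most one other vertex changes between matched and unmatched.

Replacing record $i$ amounts to two vertex deletions and two insertions, so $\sum_{j\ne i}|z_j-z_j'|\le4$. Record $i$ itself contributes at most 2 to the change in each of the two sums. The sensitivity is therefore at most $(2+6\lambda)/((1+\lambda)n)\le6/n$. ∎

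## D Missing Details from Section 5

### D.1 Convergence with Inexact Gradients

The following lemma is standard. Its second part follows Davis & Drusvyatskiy (2019).

**Lemma D.1.** *Suppose that, given the past, $\mathbb E\|G_t\|^2\le M^2$ and $\mathbb EG_t$ is within distance $B$ of a vector that satisfies (1) at $\theta_t$. With $\eta=1/(M\sqrt T)$, a uniformly random iterate satisfies, in the convex and non-convex settings respectively,*

$$\mathbb E\,\Phi_D(\theta_{\rm out})-\min\Phi_D\le\frac{3M}{\sqrt T}+\gamma+2B,\qquad\mathbb E\,\mathrm{St}(\theta_{\rm out})^2\le\frac{24M}{\sqrt T}+16\gamma+16B^2.$$

*Proof.* In the convex setting, let $\theta^*$ be a minimizer. Given the past,

$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\eta\big(\Phi_D(\theta_t)-\Phi_D(\theta^*)-\gamma-2B\big)+\eta^2M^2.$$

Sum over $t$ and use $\|\theta_1-\theta^*\|\le2$.

In the non-convex setting, let $\hat\Phi(\theta)=\Phi_D(\hat\theta)+\|\hat\theta-\theta\|^2$ and $r=\|\hat\theta_t-\theta_t\|$. Then

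$$\hat\Phi(\theta_{t+1})\le\Phi_D(\hat\theta_t)+\|\theta_{t+1}-\hat\theta_t\|^2\le\hat\Phi(\theta_t)+2\eta\langle G_t,\hat\theta_t-\theta_t\rangle+\eta^2\|G_t\|^2.$$

Since $\Phi_D(\hat\theta_t)+r^2\le\Phi_D(\theta_t)$, inequality (1) gives

$$\langle\mathbb EG_t,\hat\theta_t-\theta_t\rangle\le-\tfrac12r^2+\gamma+Br\le-\tfrac14r^2+\gamma+B^2.$$

Sum over $t$, using $\mathrm{St}(\theta_t)=2r$ and the fact that $\hat\Phi$ varies by at most 2 on $\Theta$. ∎

### D.2 Proof of Theorem 5.1

**Removing the conditioning.** With independent levels, the expected cost of one step is

$$\rho_0+\sum_{l=1}^L2^{-l}(\rho_l+\rho_{l-1})\le\frac{5\cdot2^L\Delta^2}{\sigma^2}+\frac{5L}{n^2\tau^2}=\frac\rho{2T}.$$

By Markov's inequality, Step 1 accepts with probability at least $1/2$. Both error measures are nonnegative, so conditioning on acceptance at most doubles their means. We may therefore analyze independent levels.

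**Bias and second moment.** Condition on the past and on $\bar g$, which lies in $A^\top\mathcal W$. Let $\nu=\sigma W+d\tau^2$. By Lemma 4.2(ii), a level-$l$ probe satisfies $\mathbb E\|Y-\bar g\|^2\le2^{-l}\nu$. Hence

$$\mathbb E\|G_t\|^2\le3\Big(1+\nu+\sum_{l=1}^L2^{-l}\cdot4^l\cdot6\cdot2^{-l}\nu\Big)\le3+21L\nu=:M^2.$$

The mean of $G_t$ telescopes to the mean of a level-$L$ probe. By Lemma 4.2(ii) and Jensen's inequality, this is within $B=(2^{-L}\sigma W)^{1/2}$ of $\bar g$. Since $\mathbb E\bar g=g_D(\theta_t)$, Lemma D.1 applies with $\eta=1/(M\sqrt T)$.

Write $Q=T/2^L\ge1$ and $\zeta=W^2/(m\gamma)$. Substituting $\sigma$ and $\tau$, and using $T\ge m^2$, we obtain

$$B^2=O\big(\zeta\sqrt Q\big),\qquad\frac{M^2}T=O\Big(\frac{L^2d}{m^2}+\frac{L\zeta}{\sqrt Q}\Big).$$

**Parameters.** For (a), take $Q=1$ and $\gamma=(LW^2/m)^{1/3}$. Then $L\zeta=\gamma^2$, and Lemma D.1 gives error $O(L\sqrt d/m+\gamma)$.

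For (b), take $\gamma=(LW^4/m^2)^{1/5}$ and $Q=\lceil L/\gamma\rceil$. Then $\zeta^2=\gamma^3/L$, so $B^2=O(\gamma)$ and $L\zeta/\sqrt Q\le\gamma^2$. Lemma D.1 gives $\mathbb E\,\mathrm{St}^2=O(L\sqrt d/m+\gamma)$.

If either formula gives $\gamma>1$, every point of $\Theta$ satisfies the claimed bound. ∎

### D.3 Proof of Theorem 5.2

Run $T=n^2$ projected steps with $G_t=g^{\rm IF}_D(\theta_t)+\mathcal N(0,18Tm^{-2}I)$, and return a random iterate. By Lemma 4.4 the total cost is $\rho$. Part (a) is Lemma D.1 with $\gamma=B=0$ and $M^2=1+18Td/m^2$.

For (b), use $M^2=n+18Td/m^2$. The empirical error is then $O(1/\sqrt n+\sqrt d/m)$.

We first bound stability, as in Bassily et al. (2020). Run the algorithm on two neighbors with the same randomness, and let $r_t$ be the distance between the iterates. Monotonicity of subgradients and Lemma 4.4 give

$$r_{t+1}^2\le r_t^2+12\eta r_t/n+4\eta^2,\qquad\text{so}\qquad\max_tr_t\le12\eta T/n+2\eta\sqrt T\le14/\sqrt n.$$

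Now let $D'$ be an independent cohort. Let $D^{(i)}$ take its first $i$ records from $D'$ and the rest from $D$, and set $\psi_i=\Phi^{\rm IF}_{D^{(i)}}-\Phi^{\rm IF}_{D^{(i-1)}}$. Integrating the subgradients of Lemma 4.4 along segments shows that $\psi_i$ is $6/n$-Lipschitz.

Swapping $x_i$ with $x_i'$ preserves the joint law, changes the sign of $\psi_i$, and moves $\theta_{\rm out}$ by at most $14/\sqrt n$. Therefore $\mathbb E\psi_i(\theta_{\rm out})\le\frac12\cdot\frac6n\cdot\frac{14}{\sqrt n}$. Summing over $i$ gives

$$\mathbb E\big[\bar\Phi(\theta_{\rm out})-\Phi^{\rm IF}_D(\theta_{\rm out})\big]\le42/\sqrt n.$$

Since $\mathbb E\min\Phi^{\rm IF}_D\le\min\bar\Phi$, part (b) follows. ∎

### D.4 Proof of Corollary 5.3

For $a\in[-1,1]$, the objective $\Phi^a=\max\{\ell_D-a,\Gamma_D,0\}$ is coupled. Its minimum $\mu(a)$ has sensitivity at most $3/n$, and it vanishes for $a\ge\mathrm{OPT}$.

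Bisect $[-1,1]$ for $J=\lceil\log_2n\rceil$ rounds. In each round, evaluate $\mu$ at the midpoint and add Laplace noise of scale $6J/(n\varepsilon)$. Keep the upper half exactly when the result exceeds $t=6J\log(nJ)/(n\varepsilon)$. This procedure is $(\varepsilon/2,0)$-DP.

With probability at least $1-1/n$, every noise value has magnitude at most $t$. In that case the lower endpoint stays at most $\mathrm{OPT}$, and the upper endpoint $a$ always has $\mu(a)\le2t$. At the end, $a\le\mathrm{OPT}+2/n$.

Apply Theorem 5.1(a) to $\Phi^a$ with budget $(\varepsilon/2,\delta)$. The failure event contributes $O(1/n)$ to the expectation. ∎

## E Missing Details from Section 6

### E.1 Proof of Theorem 6.1

**Construction.** Let $c=\lceil1/\varepsilon\rceil\le2/\varepsilon$. Choose positive integers $k\le d$ and $r$ with $kc(2r+2)\le n$. The possible records are a dummy record with a constant prediction, and the triples

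$$(q,i,j)\in[k]\times[c]\times\{0,\dots,2r+2\}.$$

Set $\varrho=1/2$ between $(q,i,j)$ and $(q,i,j+1)$, and $\varrho=1$ between all other distinct records. This is a metric.

The loss is zero. Record $(q,i,j)$ puts probability $(3+(-1)^j\theta_q)/4$ on outcome $j\bmod3$, and the rest on outcome $(j+1)\bmod3$.

For $b\in\{\pm1\}^k$, the dataset $D_b$ contains positions $1,\dots,2r+1$ of each chain $(q,i)$. It also contains position $2r+2$ if $b_q=1$, and position $0$ if $b_q=-1$. Dummies fill the remaining entries. Flipping $b_q$ changes exactly $c$ records.

**The objective.** Only consecutive records can violate a constraint. Positions $j$ and $j+1$ have only outcome $(j+1)\bmod3$ in common. Position $j$ gives it probability at most $1/2$, and position $j+1$ gives it at least $1/2$. Hence

$$\mathrm{TV}-\varrho=\frac{3+(-1)^j\theta_q}4-\frac12=\frac{1+(-1)^j\theta_q}4\ge0.$$

By duality for bipartite matching, the total slack of a chain is the maximum weight of a matching of its path.

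The best matching with at most $r$ edges has weight $r(1+|\theta_q|)/4$. The only larger matching is the perfect one, which has weight $(r+1)(1-b_q\theta_q)/4$. Therefore

$$U_{D_b}(\theta)=\frac c{4n}\sum_{q=1}^kf(b_q\theta_q),\qquad f(y)=\max\big\{r(1+|y|),\ (r+1)(1-y)\big\}.$$

The function $f$ has slope $-(r+1)$ up to its minimizer $y^*=1/(2r+1)$, and it increases afterwards. In particular, $f(y)-f(y^*)\ge1/2$ for all $y\le0$.

**Privacy forces wrong signs.** Call $q$ *wrong* if the output has $b_q\theta_q\le0$. Take two sign vectors that differ only in coordinate $q$, and let $\pi,\pi'$ be the probabilities that $q$ is wrong under each. Group privacy gives

$$1-\pi\le e^2\pi'+ce^2\delta\le e^2\pi'+\tfrac12,$$

so $\pi+\pi'\ge1/15$. Averaging over $b$, some dataset $D_b$ has at least $k/30$ wrong coordinates in expectation.

**Convex setting.** Let $\Theta$ be the unit ball, and take

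$$k=\min\{d,\lfloor(n\varepsilon/10)^{2/3}\rfloor\},\qquad r=\lceil\sqrt k/2\rceil.$$

Then $kc(2r+2)\le10k^{3/2}/\varepsilon\le n$, and the minimizer $y^*b$ lies in $\Theta$. Each wrong coordinate adds at least $c/(8n)$ to $U$. The expected excess of $U$ is therefore at least $k/(240n\varepsilon)$.

**Non-convex setting.** Let $\Theta=[-1,1]^d$, and take

$$k=\min\{d,\lfloor\sqrt{n\varepsilon}/12\rfloor\},\qquad r=\lceil\sqrt{n\varepsilon}\rceil.$$

Again $kc(2r+2)\le n$. The proximal problem separates over the coordinates. A wrong coordinate is at distance at least $y^*$ from its minimizer, and the objective has slope of magnitude $\Omega(cr/n)$ in between. The proximal step therefore moves it by $\Omega(\min\{y^*,cr/n\})=\Omega((n\varepsilon)^{-1/2})$. Hence $\mathbb E\,\mathrm{St}^2=\Omega(k/(n\varepsilon))$. ∎

### E.2 Proof of Corollary 6.2

Bassily et al. (2014) show that, for $\delta=o(1/n)$, minimizing an average of 1-Lipschitz linear losses over the unit ball requires expected error $\Omega(\min\{1,\sqrt d/(n\varepsilon)\})$. A constant model $p$ makes this problem a special case of every row of the table. Theorem 6.1 supplies the second term in the last two rows.

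For the upper bounds, Theorems 5.1 and 5.2 give everything except the term $d/(n\varepsilon)$. For that term, sample from the density on $\Theta$ proportional to $\exp(-n\varepsilon\,\Phi_D/6)$. This is $(\varepsilon,0)$-DP because $\Phi_D$ has sensitivity at most $3/n$.

For a convex function $F$ on a convex body in $\mathbb R^d$, a sample from the density proportional to $e^{-aF}$ has expected excess at most $d/a$ (de Klerk & Laurent, 2018). The error of this mechanism is thus at most $6d/(n\varepsilon)$. Using whichever algorithm has the smaller bound completes the proof. ∎
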